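# The approximability of spanning trees of maximum algebraic connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a spanning tree of maximum algebraic connectivity can be approximated in polynomial time. For graphs with $n$ vertices and edge weights in $[1,W]$, the best possible ratio is $\min\{\sqrt n,(nW)^{1/4}\}$ unless P = NP. For arbitrary weights, we give a deterministic $O(\sqrt n\log n)$-approximation and prove that a ratio of order $\sqrt{n/\log n}$ is NP-hard. For unweighted graphs, the threshold is $n^{1/4}$. The algorithms rely on minimum-cost flows and confluent rounding. The hardness applies to estimating the optimal value, and hence to every efficiently computable relaxation. The usual semidefinite relaxation is far from this threshold: its gap is linear in $n$ on some unweighted graphs, and it stays linear until exponentially many branch-and-bound nodes have been created.

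## 1 Introduction

Let $G=(V,E,w)$ be a connected graph on $n$ vertices with positive edge weights. This paper concerns the problem

$$\lambda^*=\max\ \lambda_2(L_T)\quad\text{s.t.}\quad T\text{ is a spanning tree of }G,\tag{ACST}$$

where $L_T$ is the weighted Laplacian of $T$ and $\lambda_2$ is its second smallest eigenvalue, the *algebraic connectivity*. The problem asks for the most robust network with the fewest possible links. It arises in cooperative vehicle localization, air transportation and optical communication [2, 3].

Exact methods treat (ACST) as a mixed-integer semidefinite program. With $L(\mathbf x)$ the Laplacian for the weights $w_ex_e$, its continuous relaxation is

$$\max\ \lambda_2(L(\mathbf x))\quad\text{s.t.}\quad \mathbf x\text{ lies in the spanning tree polytope of }G.\tag{R}$$

Hendrych, Besançon and Pokutta [1] solve a smoothed version of (R) by Frank-Wolfe methods within branch-and-bound. Among the eigenvalue problems in their study, (ACST) leaves by far the largest gaps, already on graphs with 15 to 25 vertices. They identify upper bounds as the main obstacle for their method. Somisetty, Nagarajan and Darbha [2] likewise single out tight upper bounds for weighted graphs as a challenge. We ask how close to $\lambda^*$ any polynomial-time method can come, either with a tree or with a bound.

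Section 2 replaces the eigenvalue by two combinatorial quantities, and Section 3 provides the flow tools. The algorithms are in Section 4 and the matching hardness result is in Section 5. Section 6 compares these results with branch-and-bound over (R). Proofs are collected in Appendix A.

**Contributions.** We settle the approximability of (ACST) for every range of weights, up to logarithmic factors.

| Weights | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| arbitrary | $O(\sqrt n\log n)$ | $\Omega(\sqrt{n/\log n})$ |
| in $[1,W]$, with $W\le n/\log n$ | $O((nW)^{1/4}\log^3 n)$ | $\Omega((nW/\log n)^{1/4})$ |
| all equal | $O(n^{1/4}\log^3 n)$ | $\Omega((n/\log n)^{1/4})$ |

To our knowledge, neither a sublinear ratio nor any hardness of approximation was previously known for this problem.

**Related work.** The literature on (ACST) offers exact algorithms, bounds from principal minors, and heuristics without guarantees [1, 2, 3]. The semidefinite relaxation for edge selection goes back to Ghosh and Boyd [4], and Mosk-Aoyama [5] proved that the augmentation version is NP-hard. The algorithms of Kolla et al. [6] and Lau and Zhou [7] need more edges than a tree has.

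Problem (ACST) is also an E-optimal design problem whose budget equals the dimension. The rounding of Lau, Wang and Zhou [8] therefore gives the ratio $O(n^2)$. A shortest path tree gives $O(n)$, as we note in Section 2. Bansal and Xu [9] rule out any reasonable approximation for E-optimal design under partition constraints, using vectors that do not come from a graph.

Our methods are closest to those for confluent flows, in which all flow leaves a node along one arc. We use the rounding theorem of Chen et al. [10]. Separating flows into layers by size follows Shepherd, Vetta and Wilfong [11], and length-bounded confluent flows appear in [12]. Shepherd and Vetta [13] obtain polynomial hardness for capacitated confluent flow from paths that block one another. Their demands are numbers in the input, whereas here each unit of demand costs a vertex. We reach the optimal exponent by forcing a single path to double its load repeatedly.

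### Notation

Weights are rational and scaled to lie in $[1,W]$. The *length* of an edge is $\ell_e=1/w_e$, and distances and depths refer to these lengths. Logarithms are in base 2, and $\Lambda=1+\lceil\log n\rceil$. A $\rho$-approximation returns a tree with $\lambda_2(L_T)\ge\lambda^*/\rho$. We use the formula

$$\lambda_2(L_T)=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\min_a\sum_v(f(v)-a)^2},\qquad \mathcal E(f)=\sum_{uv\in T}w_{uv}(f(u)-f(v))^2.\tag{1}$$

In a tree rooted at $r$, we write $d(v)$ for the depth of $v$, $e_v$ for its parent edge, and $s(v)$ for the number of vertices in its subtree. The set $P(v)$ consists of $v$ and its ancestors, excluding $r$. The *branches* of a rooted tree or forest are the components that remain when the roots are deleted. A root is a *centroid* if every branch has at most $n/2$ vertices. Every tree has a centroid.

## 2 Combinatorial bounds on the eigenvalue

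For a spanning tree $T$ with root $r$, define

$$q(T)=\max_v\ s(v)\,d(v),\qquad \tau(T)=\max_v\sum_{u\in P(v)}s(u)\,\ell_{e_u}.$$

The following estimates are of a standard kind; compare [14, 15].

**Lemma 1.** *For every root, $\lambda_2(L_T)\ge1/\tau(T)$. If the root is a centroid, then $\lambda_2(L_T)\le2/q(T)$.*

Fix an optimal tree $T^*$, rooted at a centroid $r$. Let $\delta_r$ be the largest distance from $r$ in $G$. A shortest path tree from $r$ has $\tau\le n\delta_r$, so

$$\delta_r\le q(T^*)\le 2/\lambda^*\le 2n\delta_r.$$

In particular, the best of the $n$ shortest path trees is a $2n$-approximation.

Our algorithms try every root $r$ and every integer power $Q$ of 4 in $[\delta_r,8n\delta_r]$. They discard the attempts that fail and return the tree with the smallest $\tau$. One attempt has the correct root and satisfies

$$q(T^*)\le Q\le 8/\lambda^*.\tag{2}$$

To obtain the ratio $O(\rho)$, it thus suffices to construct a tree with $\tau=O(\rho Q)$ under assumption (2).

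## 3 Shallow and balanced forests

A *network* is a directed graph with a sink, nonnegative arc lengths, and nonnegative integer supplies of total at most $n$. A flow sends all supplies to the sink. Its cost is its total length, and the *load* of a node is its outflow.

We need flows whose support contains no long path at all, since rounding can concatenate pieces of different flow paths. Doubling the capacities is enough to achieve this.

**Lemma 2 (Short supports).** *Consider a network with unit supplies at a set of sources and positive integer node capacities $\kappa_u$. Suppose that each source has a path of length at most $L$ to the sink, and that each non-sink node $u$ lies on at most $\kappa_u$ of these paths. Without knowing the paths, one can compute in polynomial time an integral acyclic flow with loads at most $2\kappa_u$, such that every path in its support has length at most $4L\Lambda$.*

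Chen et al. [10] prove the following result. If the demands of a directed graph can be routed to $k$ terminals with node congestion $C$, then a confluent routing with congestion $(1+\ln k)C$ can be found in deterministic polynomial time. We apply it to the support of an integral flow, with one terminal for each of the at most $n$ support arcs entering the sink.

**Lemma 3 (Chen et al. [10]).** *Given an integral acyclic flow with loads at most $C$, one can compute in polynomial time a tree in its support, directed to the sink, that contains all nodes of positive supply and has supply at most $C\Lambda$ in each branch.*

**Corollary 1.** *If all capacities in Lemma 2 equal $\kappa$, one can compute a tree directed to the sink that contains all sources, has at most $2\kappa\Lambda$ sources in each branch, and has depth at most $4L\Lambda$.*

## 4 Approximation algorithms

Both algorithms choose an integer $K$ and start with a shortest path tree on the ball

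$$B=\{v:\operatorname{dist}_G(r,v)\le Q/K\}.$$

However the remaining vertices are attached, the edges inside $B$ contribute at most $nQ/K$ to $\tau$. Moreover, (2) implies

$$s(v)<K\quad\text{in }T^*\text{ for every }v\notin B.\tag{3}$$

The first algorithm contracts $B$ to a sink and attaches the other vertices using Corollary 1.

**Theorem 1 (Arbitrary weights).** *Problem (ACST) has a deterministic polynomial-time $O(\sqrt n\log n)$-approximation.*

When the weights are bounded, a short path has few vertices and cannot obstruct many other paths. The second algorithm exploits this in three steps:

1. Route all vertices to $B$ through two layers. The first allows long paths with small loads, and the second allows short paths with large loads.
2. Round the second layer to a forest and keep only its heavily loaded part, called the *trunk*.
3. Attach all other vertices to $B$ or to the trunk using Corollary 1.

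**Theorem 2 (Bounded weights).** *For weights in $[1,W]$, problem (ACST) has a deterministic polynomial-time $O((nW)^{1/4}\log^3n)$-approximation.*

Multiplying $1/\tau$ of the returned tree by the guaranteed ratio gives an upper bound on $\lambda^*$ of the same quality.

## 5 Hardness of approximation

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Let $W=W(n)\ge1$ be computable in time polynomial in $n$. On graphs with weights in $[1,W]$, it is NP-hard to approximate $\lambda^*$ within a factor*

$$c_0\min\left\{\sqrt{\frac n{\log n}},\ \Big(\frac{nW}{\log n}\Big)^{1/4}\right\}.$$

In the reduction, a group of vertices must reach the root through a chain of about $\log\nu$ copies of a formula with $\nu$ variables. Crossing a copy selects a truth assignment, and the vertices belonging to violated clauses are then forced to join the path. Clause sizes double from one copy to the next, while the exits to the root halve in length. If every assignment violates many clauses, the path is overloaded by a factor of order $\nu$ at whichever exit it takes.

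With unrestricted weights, the result also holds on complete graphs, which is the setting of [2]. Give every missing edge the weight $n^{-3}$ and rescale. Before rescaling, a tree that uses such an edge has $\lambda_2\le2n^{-3}$ by Lemma 1, so the gap in the proof is preserved.

## 6 Branch-and-bound over the semidefinite relaxation

On unweighted graphs, Theorem 2 gives an upper bound within a factor $O(n^{1/4}\log^3n)$ of $\lambda^*$. Relaxation (R) cannot match this with any polynomial amount of branching.

**Proposition 1.** *For every $p\ge2$, there is an unweighted graph with $3p+2$ vertices and $\lambda^*\le1/p$ for which the following holds. Any branch-and-bound tree that branches on edge variables, bounds its nodes by (R), and certifies $\lambda^*<1/68$ has at least $2^{p/2}$ leaves.*

The proof also covers the rank-based and eigenvalue-based pruning rules of [1].

## 7 Conclusion

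Unless P = NP, the best polynomial-time ratio for (ACST) is $\min\{\sqrt n,(nW)^{1/4}\}$ up to logarithmic factors. In the worst case, the weak upper bounds observed in computations are therefore partly unavoidable, but flows still improve on the semidefinite bound by a polynomial factor. For arbitrary weights, a factor $\log^{3/2}n$ remains between Theorems 1 and 3. It is also open how the threshold changes when $k$ edges beyond a spanning tree are allowed. We have not tested the algorithms computationally.

## A Proofs of the main results

Lemma 1 follows from the Cauchy–Schwarz inequality and one test function.

**Proof of Lemma 1.** Let $\Delta_u$ be the difference of $f$ across $e_u$. For every vertex $v$,

$$(f(v)-f(r))^2\le\tau(T)\sum_{u\in P(v)}\frac{\Delta_u^2}{s(u)\,\ell_{e_u}}.$$

Each $u\ne r$ belongs to $P(v)$ for exactly $s(u)$ vertices $v$. Summing over $v$ gives $\sum_v(f(v)-f(r))^2\le\tau(T)\mathcal E(f)$, and (1) yields the lower bound.

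Now let $r$ be a centroid and fix $v\neq r$. Let $f(x)$ be the depth of the lowest common ancestor of $x$ and $v$. Then $\mathcal E(f)=d(v)$. The function equals $d(v)$ on $s(v)$ vertices. It vanishes outside the branch of $v$, hence on at least $n/2\ge s(v)$ vertices. The denominator in (1) is thus at least $s(v)d(v)^2/2$, and $\lambda_2(L_T)\le2/(s(v)d(v))$. ∎

For Lemma 2, we show that the number of sources with dual price above $t$ decays exponentially in $t$.

**Proof of Lemma 2.** Compute an integral minimum-cost flow $g$ with loads at most $2\kappa_u$. The given paths show that one exists. Cancelling cycles preserves feasibility and optimality, so we may assume that $g$ is acyclic.

By linear programming duality, there are prices $\pi_u$, equal to zero at the sink, and multipliers $y_u\ge0$ such that

$$\pi_u-\pi_v\le\ell_{uv}+y_u\quad\text{for every arc }uv.$$

Equality holds on the support of $g$, and $y_u>0$ only if $u$ has load $2\kappa_u$. Every support path extends to a support path from a source to the sink. Its length is therefore at most the largest price of a source.

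Fix $t\ge0$ and put $p_u=\max\{\pi_u-t,0\}$ and $y'_u=\min\{y_u,p_u\}$. We claim that

$$p_u-p_v\le\ell_{uv}+y'_u\ \text{ on all arcs},\qquad p_u-p_v\ge y'_u\ \text{ on support arcs}.\tag{4}$$

The first inequality holds because $p_u-p_v$ is at most both $p_u$ and $\ell_{uv}+y_u$. On a support arc we have $\pi_v\le\pi_u-y_u$. Hence $p_v\le\max\{p_u-y_u,0\}=p_u-y'_u$, which is the second.

Let $\Phi(t)$ be the sum of $p_u$ over the sources, and let $N(t)$ be the number of sources with $\pi_u>t$. Flow conservation and the second inequality in (4) give

$$\Phi(t)=\sum_{uv}g_{uv}(p_u-p_v)\ge2\sum_u\kappa_uy'_u.$$

Summing the first inequality along the given paths of the $N(t)$ sources gives

$$\Phi(t)\le L\,N(t)+\sum_u\kappa_uy'_u.$$

Together these imply $\Phi(t)\le2L\,N(t)$. Since $\Phi(t)\ge4L\,N(t+4L)$, we obtain $N(t+4L)\le N(t)/2$. As $N(0)\le n$, it follows that $N(4L\Lambda)=0$. ∎

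Theorem 1 balances the contribution of the ball against that of the forest.

**Proof of Theorem 1.** Assume (2) and let $K=\lceil\sqrt n/\Lambda\rceil$. Contract $B$ to a sink, direct the other edges both ways, and give every vertex outside $B$ supply 1 and capacity $K$.

From each such vertex, follow $T^*$ towards $r$ until it first meets $B$. These paths have length at most $q(T^*)\le Q$, and they respect the capacities by (3). Corollary 1 gives a forest rooted at $B$ that covers $V\setminus B$, with branches of size at most $2K\Lambda$ and depth at most $4Q\Lambda$. Together with the shortest path tree on $B$, it forms a spanning tree $T$ with

$$\tau(T)\le\frac{nQ}K+8KQ\Lambda^2=O(\sqrt n\,\Lambda\,Q).\qquad∎$$

Theorem 2 uses both limits on the edge lengths. The upper limit controls the depth of $T^*$, and the lower limit controls the number of trunk vertices.

**Proof of Theorem 2.** By Theorem 1, we may assume $W\le n$. Assume (2).

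Let $v\ne r$ have depth $x$ in $T^*$, and let $u$ be the vertex of $P(v)$ closest to $r$ with $d(u)\ge x/2$. Edges have length at most 1, so $d(u)<x/2+1$ and $s(u)\ge x-d(u)+1>x/2$. Hence $x^2/4\le Q$, and $T^*$ has depth at most

$$D=\min\{Q,2\sqrt Q\}.$$

Set

$$\rho=\lceil(nW)^{1/4}\rceil,\qquad K=\Big\lceil\frac n{\rho\Lambda}\Big\rceil,\qquad c=\Big\lceil\frac{\rho Q}D\Big\rceil,\qquad h=\frac{8\Lambda Q}c.$$

Since $W\le n$ and $D\le Q$, we have

$$K=O\Big(\frac n{\rho\Lambda}\Big),\qquad cD\le2\rho Q,\qquad h\le\frac{8\Lambda D}\rho.\tag{5}$$

*Step 1: the two-layer flow.* Each $u\notin B$ has a node $u^1$ with supply 1 and capacity $c$, and a node $u^2$ with supply 0 and capacity $K$. For $u\in B$, both symbols denote the sink. For every $u\notin B$ and every edge $uv$, include the following arcs:

- $u^1v^1$ and $u^1v^2$, of length $\ell_{uv}/D$;
- $u^2v^2$, of length $c\,\ell_{uv}/Q$;
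- $u^1u^2$, of length 0.

Route each $v\notin B$ along $T^*$ until it meets $B$. Use the first layer at vertices with $s(u)\le c$ and the second layer afterwards. If $s(v)>c$, begin with the arc $v^1v^2$. These paths respect the capacities by (3). A vertex with $s(u)>c$ has depth at most $Q/c$, so each path has length at most 2.

Lemma 2 gives an integral acyclic flow with loads at most $2c$ in the first layer and $2K$ in the second. Its support paths have length at most $8\Lambda$. Decompose it into one path per source.

*Step 2: the trunk.* Regard the flow entering the second layer as supply there, and apply Lemma 3 to that layer. We obtain a forest $F$ in $G$, rooted at $B$, with supply at most $2K\Lambda$ in each branch. Its depth in the original lengths is at most $h$.

Let the trunk $X$ consist of the vertices outside $B$ whose subtree in $F$ has supply greater than $c$. The parent of a vertex of $X$ lies in $X\cup B$.

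Consider a branch $A$ of $F$ for which $X_A=X\cap A$ is nonempty. The rooted tree $X_A$ has at most $2K\Lambda/c$ leaves. Edges have length at least $1/W$, so the path from each leaf to $B$ has at most $Wh$ edges. Thus $Wh\ge1$ and

$$|X_A|\le 2K\Lambda Wh/c.\tag{6}$$

*Step 3: the remaining vertices.* For each $v\notin X\cup B$, take its flow path and replace its second-layer part, if any, by the path in $F$ from the same entry point. Project the result to a walk in $G$, stop at its first vertex in $X\cup B$, and remove cycles.

The resulting path has length at most $8\Lambda D+h\le16\Lambda D$. A vertex outside $X\cup B$ lies on at most $3c$ of these paths: at most $2c$ from the first layer and at most $c$ from $F$.

Let $a_u$ be the number of paths ending at $u\in X$. At most $2c$ of them reach $u$ in the first layer. The others are counted in the supply of the branch containing $u$. Therefore

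$$\sum_{u\in X_A}a_u\le2K\Lambda+2c|X_A|.\tag{7}$$

Form a new network from $G$, with unit supplies on $V\setminus(X\cup B)$ and with $B$ as the sink. Replace each $u\in X$ by $\lceil a_u/c\rceil$ copies. Each copy receives arcs from the neighbours of $u$ outside $X\cup B$, and its only outgoing arc leads to the sink with length 0.

Distribute the paths ending at $u$ evenly among its copies. Corollary 1 then applies with $\kappa=3c$ and $L=16\Lambda D$. It gives branches with at most $6c\Lambda$ sources and depth at most $64\Lambda^2D$.

Identify the copies with their originals. Add the parent edges of $X$ in $F$ and the shortest path tree on $B$. Every vertex other than $r$ now has one parent, and following parents leads to $r$. We have thus constructed a spanning tree $T$.

*Step 4: the estimate.* By (6) and (7), the subtree in $T$ of any vertex of $X_A$ has size at most

$$|X_A|+6c\Lambda\sum_{u\in X_A}\lceil a_u/c\rceil\le|X_A|+6\Lambda\big(2K\Lambda+3c|X_A|\big)=O(K\Lambda^2Wh).$$

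A path from the root passes through $B$, then through at most one set $X_A$, and then through at most one branch from Step 3. Hence

$$\tau(T)\le\frac{nQ}K+O(K\Lambda^2Wh^2)+384\,cD\Lambda^3.$$

The first term is at most $\rho\Lambda Q$. By (5), $D^2\le4Q$ and $nW\le\rho^4$, the second term is $O(nW\Lambda^3Q/\rho^3)=O(\rho\Lambda^3Q)$. The third term is $O(\rho\Lambda^3Q)$ by (5). ∎

Theorem 3 rests on the following form of the PCP theorem [16]. Consider formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

**Proof of Theorem 3.**

*Parameters.* Given such a formula with $\nu_0$ variables, where $\nu_0$ is large, let $n=\nu_0^5$. Let $R$ be the minimum in the statement. Since $R\ge(n/\log n)^{1/4}$, we can take disjoint copies of the formula so that its number of variables $\nu$ lies in $[R/22,R/11]$. This preserves the gap. The formula now has $5\nu/3$ clauses.

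Let $J=\lceil\log\nu\rceil$, and let $H$ be the largest power of two not exceeding $n/(60\nu^2)$. We have $H\ge n/(120\nu^2)$, while $\nu^2\le n/(121\log n)$ and $\nu^4\le nW/(121\log n)$. It follows that

$$H\ge J,\qquad WH\ge\nu^2J.\tag{8}$$

For $0\le j\le J$, a *$j$-link* is a connection of length $H/2^j$. If this length is at least 1, the link is a path of edges of weight 1. Otherwise it is a single edge of weight $2^j/H$, which is at most $2\nu/H\le W$.

*Construction.* Start with a vertex $r$ and vertices $z_0,\dots,z_{\nu J}$. Between each two consecutive $z$-vertices, place a *diamond*: two new vertices, each joined to both by edges of weight $W$.

Divide this chain into levels $j=0,\dots,J-1$ of $\nu$ consecutive diamonds. Within a level, the diamonds correspond to the variables, and their two middle vertices to the two literals. Then add the following, with weight 1 on all pendant edges.

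- Attach $\nu H$ pendant vertices to $z_0$.
- Join each literal vertex of level $j$ to $r$ by a $j$-link.
- For each clause and each level $j$, create a clause vertex with $H2^j$ pendant vertices. Join it by $j$-links to its three literal vertices in level $j$.
- Join $z_{\nu J}$ to $r$ by a $J$-link.

The clause vertices have at most $\frac{10}3\nu^2H$ pendant vertices in total. The links have at most $14\nu H+H$ interior vertices. There are at most $2+\nu H+5\nu J$ other vertices. By (8), the total is at most $30\nu^2H\le n/2$.

Attach pendant vertices to $r$ until the graph has $n$ vertices. Then $r$ is a centroid of every spanning tree.

*Satisfiable formulas.* Fix a satisfying assignment. Connect $z_0$ to $r$ through the false literal of every diamond and then the $J$-link. Connect each true literal vertex to $r$ by its link, and each clause vertex to one of its true literals. In every other link, omit only the edge at the literal end. Include all pendant edges. This defines a spanning tree $T$.

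Pendant edges contribute 1 to $\tau$, and we disregard them in the following depths.

- The branch containing $z_0$ has at most $5\nu H$ vertices. By (8), its depth is at most $2\nu J/W+H/2^J\le3H/\nu$.
- The branch of a true literal in level $j$ contains at most five clause vertices. It has at most $27H2^j$ vertices and depth at most $3H/2^j$.
- The remainder of an unused link at $r$ has size and depth at most $H$.

Thus $\tau(T)\le82H^2$, and Lemma 1 gives

$$\lambda^*\ge\frac1{82H^2}.\tag{9}$$

*Formulas far from satisfiable.* Let $T$ be any spanning tree, rooted at $r$. Follow its path from $z_0$ to $r$ until it first enters a link. Suppose that this is a $j$-link, entered at the vertex $v$. The path must traverse the whole link, so $d(v)\ge H/2^j$.

On its way to $v$, the path crosses every diamond in the levels $i<j$. In each such level, declare the visited literals false. This assignment violates at least $\eta\nu$ clauses.

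All three links of a violated clause vertex end on the path from $z_0$ to $v$. Its own tree path to $r$ must use one of these links, and so it passes through $v$. The subtree of $v$ therefore contains the pendant vertices of all these clauses, as well as those of $z_0$. Hence

$$s(v)\ge\nu H+\eta\nu H\sum_{i<j}2^i\ge\eta\nu H2^j.$$

It follows that $q(T)\ge\eta\nu H^2$. Since $T$ was arbitrary, Lemma 1 gives

$$\lambda^*\le\frac2{\eta\nu H^2}.\tag{10}$$

The bounds (9) and (10) differ by the factor $\eta\nu/164\ge\eta R/3608$. This proves the theorem for any $c_0<\eta/3608$. ∎

Proposition 1 holds because a fractional tree can use many parallel routes, while an integral tree can use only one.

**Proof of Proposition 1.** Take two hubs $a$ and $b$, each with $p$ pendant vertices, and $p$ middle vertices adjacent to both hubs. In a spanning tree, exactly one middle vertex keeps both edges. Give that vertex the value 0 and the two sides the values $\pm1$. Then (1) shows that $\lambda^*\le1/p$.

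Let every middle vertex choose a hub independently and uniformly. With the pendant edges, this defines a random forest of two stars. Descend the branch-and-bound tree according to its incidence vector. Call a middle vertex *free* at a node if neither of its edges has been fixed.

Suppose that at least $p/2$ middle vertices are free. Average all spanning trees that agree with the forest except on the edges of free vertices. The resulting point $\mathbf x$ is feasible at the node. By symmetry, both edges of each free vertex have value at least $1/2$.

Let $\mathcal E$ be the quadratic form of $L(\mathbf x)$, and let $f(a)=0$. The free vertices give $\mathcal E(f)\ge pf(b)^2/8$. Every non-hub vertex has an edge of value at least $1/2$ to a hub. Since $n\le4p$,

$$\sum_vf(v)^2\le4\mathcal E(f)+2nf(b)^2\le68\,\mathcal E(f).$$

The relaxation at this node therefore has value at least $1/68$.

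The pruning rules of [1] do not lower this bound. The node contains a spanning tree, so the rank rule does not apply. The eigenvalue rule gives the smallest nonzero eigenvalue of $\mathbf 1\mathbf 1^\intercal$ plus the Laplacian of the edges fixed to one. This is at least 1, because those edges form disjoint stars.

Consequently, every leaf reached by the descent has fixed an edge at more than $p/2$ middle vertices. Each such leaf is reached with probability at most $2^{-p/2}$, so there are at least $2^{p/2}$ leaves. ∎
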